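# A SHORT PROOF OF THE BERLINET–BIAU THEOREM ON ITERATED MODIFIED HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a modified histogram with $m$ cells, built from $n$ observations and a reference density with invertible distribution function, and suppose that $m$ divides $n$. Berlinet and Biau showed that, under a condition (H) on the quantiles, iterating the estimate leads almost surely to a stationary density in finitely many steps. We give a short proof of their theorem, under the same assumptions, by following the mass of a single interval. A separate argument shows that (H) can be dropped when $(4m+1)\ln(n/m+1)\le n/m+1$.

**Keywords.** Modified histogram, stationary trajectory, quantile, spacings.

**Mathematics Subject Classification.** 62G07.

## 1 Introduction

The Kullback-Leibler error of an estimate $f_n$ of a density $f$ on $\mathbb R$ is

$$D(f,f_n)=\int_{\mathbb R} f\ln\frac{f}{f_n}\,\mathrm d\lambda ,$$

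where $\lambda$ is Lebesgue measure. For an ordinary histogram, one empty cell can make this error infinite. Barron [1] proposed instead to reweight a fixed density by positive factors. Given independent observations $X_1,\ldots,X_n$ with density $f$ and empirical measure $\mu_n$, the construction has three steps:

- choose a reference density $g$ and an integer $m$ with $2\le m\le n$;
- cut the line into $m$ intervals $A_1,\ldots,A_m$ of equal probability under $g$;
- on each $A_i$, set
$$f_n=\frac{n\mu_n(A_i)+1}{n/m+1}\;g. \tag{1}$$

The consistency of this *modified histogram* was studied by Barron, Györfi, and van der Meulen [2], and the data-based choice of its parameters by Berlinet, Biau, and Rouvière [4]. Berlinet and Biau [3] took $f_n$ as a new reference density and iterated; see also Biau [5] and, for the selection of an iterate, Rouvière [8]. The main theorem of [3] says that the iteration almost surely stops, provided that $m$ divides $n$, the distribution function of $g$ is invertible, and a condition (H) holds.

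The only earlier proof known to us is the one in [3] (we have not seen the full texts of [5] and [8]). It extracts a limiting distribution function by Helly's theorem and sorts each sequence of quantiles into four types of dynamics. It then excludes combinations of types for the first three quantiles, extends the analysis to the others, and ends with reflection arguments.

Two ideas below come from that proof: a quantile that enters its empirical quantile interval stops moving, and the probability of a fixed interval cannot grow geometrically forever. What we add is an extremal choice of the interval, after which a single application of the second idea proves the theorem. Helly's theorem, the classification of dynamics and the reflections are no longer needed, and no result of [3] is assumed.

Section 2 sets up the iteration and Section 3 states the results. Section 4 contains the whole proof of the Berlinet–Biau theorem. Section 5 is a complement, not used in that proof, which removes (H) when $m$ is small enough compared with $n/m$.

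## 2 Iterating the estimate

Throughout the paper, $k=n/m$ is an integer and the distribution function of $g$ is invertible, that is, strictly increasing. We fix a sample without ties and write $X_{(1)}<\cdots<X_{(n)}$ for its order statistics. Ties have probability zero, and this is the only probabilistic fact we use.

Let $B$ be the map $g\mapsto f_n$ defined by (1), and let $\nu_p$ be the probability measure with density $B^pg$, $p\ge0$. The factors in (1) are positive, so each $\nu_p$ gives positive mass to every nondegenerate interval. It therefore has a unique quantile $q_i^p$ of order $i/m$, for $i=1,\ldots,m-1$. Put $q_0^p=-\infty$ and $q_m^p=\infty$. The cells and coefficients at step $p$ are

$$A_i^p=\,]q_{i-1}^p,q_i^p]\cap\mathbb R,\qquad \alpha_i^p=\frac{n\mu_n(A_i^p)+1}{k+1},\qquad i=1,\ldots,m,$$

and

$$B^{p+1}g=\alpha_i^p\,B^pg\quad\text{on }A_i^p. \tag{2}$$

Finally, the empirical quantile interval of order $i/m$ is

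$$J_i=[X_{(ik)},X_{(ik+1)}[\,,\qquad i=1,\ldots,m-1 .$$

## 3 Stationarity results

The following condition is that of [3]. It is empty when $m=2$.

**Assumption (H).** *For all sufficiently large $p$, one has $q_i^p>X_{(ik-1)}$ for $i=2,\ldots,m-1$.*

**Theorem 1** (Berlinet and Biau [3]). *Suppose that $m$ divides $n$, that the distribution function of $g$ is invertible, and that* (H) *holds. If the sample has no ties, which is almost surely the case, then there is an integer $p_0$ such that*

$$q_i^p=q_i^{p_0}\in J_i\qquad\text{for all }p\ge p_0\text{ and }i=1,\ldots,m-1 .$$

From step $p_0$ on, each cell contains exactly $k$ observations. This gives the corollary stated in [3].

**Corollary 1.** *Under the assumptions of Theorem 1, for $p\ge p_0$ all the coefficients $\alpha_i^p$ equal $1$, and $B^pg=B^{p_0}g$.*

Berlinet and Biau conjectured that (H) is automatic for a large class of reference densities. Since the conclusion of Theorem 1 implies (H), the next result confirms this for a restricted range of $m$.

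**Theorem 2.** *Suppose that $k=n/m$ is an integer, that the distribution function of $g$ is invertible, and that*

$$(4m+1)\ln(k+1)\le k+1. \tag{3}$$

*Then the conclusions of Theorem 1 and Corollary 1 hold for every sample without ties, with no need to assume* (H).

Inequality (3) holds for large $n$ whenever $m^2\ln n=o(n)$. This includes the order $m\asymp n^{1/3}$ recommended in [3] on the basis of [2]. We do not decide whether (H) can be dropped for all divisors $m$ of $n$.

**Remark 1.** Invertibility serves only to make the quantiles unique and to give positive mass to the intervals between consecutive observations. The proofs therefore also apply when the distribution function $G$ of $g$ is strictly increasing only on $\{0<G<1\}$, provided the sample lies in this set.

## 4 Proof of Theorem 1

We record the position of $q_i^p$ by the integer

$$d_i^p=n\mu_n(]-\infty,q_i^p])-ik,\qquad i=0,\ldots,m .$$

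Thus $d_0^p=d_m^p=0$. For $0<i<m$, the number $d_i^p$ is negative, zero or positive according as $q_i^p$ lies to the left of $J_i$, in $J_i$, or to the right of $J_i$. Since $n\mu_n(A_i^p)=k+d_i^p-d_{i-1}^p$, we have

$$\alpha_i^p=1+\frac{d_i^p-d_{i-1}^p}{k+1}. \tag{4}$$

**Lemma 1.** *Let $0<i<m$. If $d_i^p=0$, then $q_i^{p'}=q_i^p$ and $d_i^{p'}=0$ for all $p'\ge p$.*

**Proof.** By (2) and (4),

$$\nu_{p+1}(]-\infty,q_i^p])=\frac1m\sum_{j=1}^i\alpha_j^p=\frac im+\frac{d_i^p}{m(k+1)}=\frac im .$$

Hence $q_i^{p+1}=q_i^p$ and $d_i^{p+1}=0$, and the lemma follows by induction. ∎

Call an index $i$ *unsettled* if $d_i^p\ne0$ for every $p$. By Lemma 1, every other index has $d_i^p=0$ for all large $p$, and it suffices to show that no index is unsettled.

Suppose the contrary, and **let $i$ be the largest unsettled index such that $d_{i-1}^p\le0$ for all large $p$.** It exists because the smallest unsettled index has this property. By this choice and by (H), for all large $p$,

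$$d_{i-1}^p\le0\qquad\text{and}\qquad d_j^p\ge-1\quad(j=2,\ldots,m). \tag{5}$$

Put $\rho=1+1/(k+1)$. For each such $p$, one of three cases occurs.

**(a)** $d_i^p>0$. Then $q_i^p\ge X_{(ik+1)}$, while (5) gives $q_{i-1}^p<X_{((i-1)k+1)}\le X_{(ik)}$. So $J_i\subset A_i^p$, and by (4), $\nu_{p+1}(J_i)\ge\rho\,\nu_p(J_i)$.

**(b)** $d_i^p<0\le d_{i+1}^p$. Then $q_i^p<X_{(ik)}$ and $q_{i+1}^p\ge X_{((i+1)k)}\ge X_{(ik+1)}$. So $J_i\subset A_{i+1}^p$, and again $\nu_{p+1}(J_i)\ge\rho\,\nu_p(J_i)$.

**(c)** $d_i^p<0$ and $d_{i+1}^p<0$. Let $A_{j+1}^p$ be any cell meeting $J_i$. Then $j\ge i$ and $q_j^p<X_{(ik+1)}$. Hence $d_j^p<0$: this is assumed if $j=i$, and $d_j^p\le ik-jk$ if $j>i$. By (5), $d_{j+1}^p\ge-1\ge d_j^p$, so $\alpha_{j+1}^p\ge1$. Therefore $\nu_{p+1}(J_i)\ge\nu_p(J_i)$.

The mass $\nu_p(J_i)$ is thus eventually nondecreasing. It is positive and at most $1$, so (a) and (b) occur only finitely often. Consequently $d_i^p<0$ and $d_{i+1}^p<0$ for all large $p$. In particular $i+1\neq m$, and $i+1$ is unsettled by Lemma 1. Since $d_i^p\le0$ for all large $p$, this contradicts the maximality of $i$. Theorem 1 is proved. ∎

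## 5 Proof of Theorem 2

We keep the notation of Section 4, together with (4) and Lemma 1, neither of which uses (H). The single mass $\nu_p(J_i)$ is now replaced by a weighted sum of logarithms of spacings. The unweighted sum is the maximum spacing criterion of Cheng and Amin [6] and Ranneby [7].

Put $K=k+1$ and $W=4m$, so that (3) reads $(W+1)\ln K\le K$. Since $K\ge2$ and $K\ge9\ln K$, we have $K>e^2$, and hence $W\le K/2$. Write $\ln^+\alpha=\max(\ln\alpha,0)$.

**Lemma 2.** *Under* (3), *for every $\alpha\ge1/K$,*

$$F(\alpha):=(K\alpha+W)\ln\alpha-2\ln^+\alpha-(K+W)(\alpha-1)\ \ge\ -\frac4K .$$

**Proof.** If $\alpha=1+t$ with $t\ge0$, the inequality $\ln(1+t)\ge2t/(2+t)$ gives

$$F(\alpha)\ge\frac{(K-W)t^2-4t}{2+t}\ge-\frac{2}{K-W}\ge-\frac4K .$$

On $[1/K,1]$ we have $F''(\alpha)=(K\alpha-W)/\alpha^2$, and both $F$ and its left derivative vanish at $1$. So $F\ge0$ on $[W/K,1]$ by convexity. On $[1/K,W/K]$ the function $F$ is concave, and (3) gives $F(1/K)\ge W-1-W/K>0$. Hence $F\ge0$ there too. ∎

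Suppose that some index is unsettled, and let $a+1,\ldots,b-1$ be a maximal run of consecutive unsettled indices, so that $b-a\ge2$. For $ak<j<bk$, put $S_j=[X_{(j)},X_{(j+1)}[$. Give this spacing the weight $w_j=1+W$ if $k$ divides $j$, and $w_j=1$ otherwise. Define

$$\Phi_p=\sum_{ak<j<bk}w_j\ln\nu_p(S_j).$$

Each $\Phi_p$ is finite and at most $0$. We show that $\Phi_p\to\infty$.

Fix $p$ large enough that $d_a^p=d_b^p=0$, and omit the superscript $p$. The cells $A_{a+1},\ldots,A_b$ cover all the $S_j$. The ratio $\nu_{p+1}(S_j)/\nu_p(S_j)$ is a weighted average of the coefficients of the cells meeting $S_j$. Therefore

$$\ln\frac{\nu_{p+1}(S_j)}{\nu_p(S_j)}\ \ge\sum_{i:\ \alpha_i>1,\ S_j\subset A_i}\ln\alpha_i\ +\sum_{i:\ \alpha_i<1,\ S_j\cap A_i\ne\emptyset}\ln\alpha_i . \tag{6}$$

Let $c_i=ik+d_i$, so that $K\alpha_i=c_i-c_{i-1}+1$. For $a<i\le b$, the cell $A_i$ contains $S_j$ if $c_{i-1}<j<c_i$, and it meets $S_j$ only if $c_{i-1}\le j\le c_i$. This has three consequences.

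- If $\alpha_i>1$, then $A_i$ contains $K\alpha_i-2\ge k$ consecutive spacings. Their total weight is at least $K\alpha_i-2+W$.
- If $\alpha_i<1$, then $A_i$ meets at most $K\alpha_i\le k$ consecutive spacings. Their total weight is at most $K\alpha_i+W$.
- Let $r\le b$ be the first index after $a$ with $d_r\le0$. Then $d_{r-1}>0$ unless $r-1=a$, and $d_r<0$ unless $r=b$. The two exceptions cannot both occur, so $\alpha_r\le k/K$ by (4). Moreover, $[c_{r-1},c_r]$ contains no multiple of $k$ lying strictly between $ak$ and $bk$. For this cell, the preceding bound improves to $K\alpha_r$.

Multiply (6) by $w_j$ and sum over $j$. The three bounds give

$$\Phi_{p+1}-\Phi_p\ \ge\sum_{i=a+1}^b\Big[(K\alpha_i+W)\ln\alpha_i-2\ln^+\alpha_i\Big]+W\ln\frac Kk .$$

By (4), $\sum_{i=a+1}^b(\alpha_i-1)=(d_b-d_a)/K=0$. The sum in the last display thus equals $\sum_{i=a+1}^bF(\alpha_i)$, and Lemma 2 yields

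$$\Phi_{p+1}-\Phi_p\ \ge\ 4m\Big(\ln\frac{K}{K-1}-\frac1K\Big)>0 .$$

This bound does not depend on $p$, which contradicts $\Phi_p\le0$. No index is unsettled, and Theorem 2 follows from Lemma 1. ∎

## References

[1] A. R. Barron, "The convergence in information of probability density estimators," in *Proceedings of the IEEE International Symposium on Information Theory*, Kobe, Japan, 1988.

[2] A. R. Barron, L. Györfi, and E. van der Meulen, "Distribution estimation consistent in total variation and in two types of information divergence," *IEEE Transactions on Information Theory*, vol. 38, pp. 1437–1454, 1992.

[3] A. Berlinet and G. Biau, "Iterated modified histograms as dynamical systems," *Journal of Nonparametric Statistics*, vol. 16, 2004.

[4] A. Berlinet, G. Biau, and L. Rouvière, "Parameter selection in modified histogram estimates," *Statistics*, vol. 39, 2005.

[5] G. Biau, *Méthodes Itératives en Estimation Fonctionnelle et Systèmes Dynamiques.* PhD Thesis, University Montpellier II, 2000.

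[6] R. C. H. Cheng and N. A. K. Amin, "Estimating parameters in continuous univariate distributions with a shifted origin," *Journal of the Royal Statistical Society, Series B*, vol. 45, pp. 394–403, 1983.

[7] B. Ranneby, "The maximum spacing method. An estimation method related to the maximum likelihood method," *Scandinavian Journal of Statistics*, vol. 11, pp. 93–112, 1984.

[8] L. Rouvière, "Sélection d'histogrammes modifiés itérés," *Journal de la Société Française de Statistique*, vol. 147, no. 4, pp. 65–83, 2006.
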